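# THE LIMITS OF ERROR-FREE CLASSIFICATION WITHOUT RECONSTRUCTION FROM GAUSSIAN COMPRESSIVE MEASUREMENTS WITH SIDE INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether a randomly compressed signal can be essential for error-free inference while remaining unrecoverable itself. A label and finitely many signals have an arbitrary joint distribution, and the signals are measured by independent Gaussian matrices. Suppose that the classification error vanishes in the low-noise limit for almost every draw of the matrices. We prove that, with one more feature per signal, the decoder can select a set of signals that it recovers exactly, such that this set and the recovered values determine the label. The extra feature cannot be removed. For every $m$, we construct classes that are identified without error from $m$ noiseless features, although exact reconstruction succeeds with probability zero. Their measurement densities lie in $L^s$ for all $1\le s<2$, which is the best possible range. Consequently, side information that is never recoverable can remove a reconstruction error floor. For exact recovery, however, all unrecoverable side signals together are worth at most one feature of the principal signal.

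***Index Terms—*** Compressive classification, side information, random projections, singular measures

## 1. INTRODUCTION

Classification is usually regarded as easier than reconstruction, because a label carries far less information than a signal. Likewise, a decoder that uses side information should have no need to reconstruct it. In source coding, well-designed encoders exploit both facts [1, 2].

Random projections behave differently, at least for Gaussian mixture models (GMMs). Wang *et al.* [3] and Renna *et al.* [4] give conditions under which a GMM signal is recovered with the aid of compressed side information. Whenever their sufficient condition relies on the side information, it also guarantees recovery of the side information (see Section 5). Similarly, reliable classification of Gaussian classes of equal rank requires more random features than that rank [5], and so permits reconstruction. These results rest on rank computations. It is natural to ask whether the phenomenon is due to the Gaussian source or to the random projections.

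Much is known about a single non-Gaussian signal. Almost sure recovery was established under successively weaker hypotheses in [6, 7, 8], and Tasso [9] showed that it holds whenever the projected distribution is singular. Mattila and Orponen [10] proved that the $m$-dimensional projections of two measures of finite $m$-energy overlap with positive probability. They also constructed pairs of planar sets whose projections are almost always disjoint. One set of each pair lies on a line, however, so its points can be reconstructed.

In this work, we answer the question for arbitrary distributions and any finite number of side signals, in the setting of independent Gaussian matrices and vanishing error. Theorems 1 and 2 show that the phenomenon is universal up to one feature. For a single signal, Theorem 1 is essentially a combination of [8, 9, 10]. Its new content concerns several dependent signals, where the measurement matrix is block diagonal. Theorem 3 shows that the phenomenon fails completely without the extra feature, even for a single signal. Proofs are given in the appendices.

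## 2. SYSTEM MODEL AND PROBLEM STATEMENT

Let $\mathbf x_1\in\mathbb R^{n_1}$ be the principal signal, let $\mathbf x_\ell\in\mathbb R^{n_\ell}$, $2\le\ell\le L$, be side signals, and let $C\in\{1,\dots,K\}$ be a label. Their joint distribution is known and arbitrary. The decoder observes

$$\mathbf y_\ell=\mathbf\Phi_\ell\mathbf x_\ell+\mathbf w_\ell,\qquad \mathbf w_\ell\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I),\tag{1}$$

together with the matrices $\mathbf\Phi_\ell\in\mathbb R^{m_\ell\times n_\ell}$, $m_\ell\geq1$, which have i.i.d. standard Gaussian entries. The matrices, the noise vectors and the source are mutually independent. We write $\mathbf m=(m_1,\dots,m_L)$ and $Y_\ell=(\mathbf\Phi_\ell,\mathbf y_\ell)$. A subscript $S$ collects the indices in $S$, and the subscript $-\ell$ collects all indices except $\ell$.

Let $P_{err}(\sigma^2)$ be the error probability of the maximum *a posteriori* classifier of $C$, for given matrices. When $\mathbb E\|\mathbf x_1\|^2<\infty$, let $\mathrm{MMSE}(\sigma^2)$ be the minimum mean square error for $\mathbf x_1$. We ask when these quantities tend to zero as $\sigma^2\to0$, *with probability 1 over the matrices*.

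This is a question about noiseless measurements. For fixed matrices, the MMSE of any square-integrable target tends to its value at $\sigma=0$. Indeed, noise cannot lower the MMSE, and the noiseless conditional mean can be approximated in mean square by bounded continuous functions. Moreover, the MMSE of the indicator vector of $C$ lies between $P_{err}$ and $2P_{err}$.

We therefore set $\sigma=0$ from now on. A *target* $T$ is any random element of a standard Borel space that forms part of the source. We say that $T$ is *a function of $Z$ on the event $A$* if $T=f(Z)$ almost surely on $A$ for some Borel $f$. We say that $T$ is *determined at* $\mathbf m$ if it is almost surely a function of $(Y_1,\dots,Y_L)$. Thus $P_{err}\to0$ with probability 1 exactly when $C$ is determined, and $\mathrm{MMSE}\to0$ with probability 1 exactly when $\mathbf x_1$ is determined.

## 3. GENERAL SIGNAL MODEL

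We first need a substitute for the ranks of a GMM. Let $\mathbf u\in\mathbb R^d$ have conditional distribution $\nu_Z$ given $Z$, and define the event

$$\mathrm{Sing}(\mathbf u\,|\,Z)=\Big\{\limsup_{r\to0}r^{-d}\,\nu_Z(B(\mathbf u,r))=\infty\Big\}.$$

This is the event that $\mathbf u$ falls in the Lebesgue-singular part of $\nu_Z$. The matrices are always understood to be included in the conditioning. The set of *oversampled* signals is

$$\mathcal S(\mathbf m)=\{\ell:\ \mathrm{Sing}(\mathbf y_\ell\,|\,\mathbf y_{-\ell})\text{ occurs}\}.\tag{2}$$

This set is random, and it is a function of the decoder's observations.

**Theorem 1.** *Assume the noiseless model (1), with an arbitrary source and a target $T$. For every $S$, the signals $\mathbf x_S$ are a function of $Y_S$ on the event $\{\mathcal S(\mathbf m)=S\}$. Hence $T$ is determined at $\mathbf m$ if, for some Borel $g$,*

$$T=g\big(\mathcal S(\mathbf m),\mathbf x_{\mathcal S(\mathbf m)}\big)\quad\text{almost surely}.\tag{3}$$

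*Conversely, if $T$ is determined at $\mathbf m$, then there is a Borel $g$, not depending on the matrices, such that*

$$T=g\big(\mathcal S(\mathbf m+\mathbf 1),\mathbf x_{\mathcal S(\mathbf m+\mathbf 1)}\big)\quad\text{almost surely},\tag{4}$$

*where $\mathbf m+\mathbf 1=(m_1+1,\dots,m_L+1)$.*

As in [3, Theorem 1], the necessary and the sufficient condition differ by one feature, but nothing is now assumed about the source. With one more feature per signal, any error-free classifier can be replaced by a two-step rule. The rule first identifies and reconstructs the oversampled signals, and then classifies from them.

For $L=1$, the label in (4) is constant on $\{\mathcal S(m+1)=\emptyset\}$. So if $m$ features classify without error, then $m+1$ features reconstruct the signals of *all classes but at most one*. The exception is needed, since one feature distinguishes a point mass from a full-rank Gaussian.

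For signal recovery, the side signals need no extra features.

**Theorem 2.** *Assume the noiseless model (1), and let $\mathbf x_1$ be determined at $\mathbf m$. Let $\mathcal D$ be the set of $\ell$ for which the posterior of $\mathbf x_\ell$ given $(Y_1,\dots,Y_L)$ is a point mass. Let $\boldsymbol\xi$ be an independent standard Gaussian vector. Then, for every $D$, the signal $\mathbf x_1$ is a function of $(Y_D,\boldsymbol\xi,\boldsymbol\xi^{\mathsf T}\mathbf x_1)$ on the event $\{\mathcal D=D\}$.*

Thus the unrecoverable side signals, however many features they supply, can be replaced by a single further feature of $\mathbf x_1$ once $\mathcal D$ is known.

## 4. CLASSIFICATION WITHOUT RECONSTRUCTION

We now ask whether the extra feature is really needed for reconstruction. For a GMM with $L=1$ it is not. Components of rank at least $m$ have everywhere positive measurement densities, so error-free classification confines them to one class. Disjoint classes with densities on a common $m$-plane do violate (3), but their signals are still recovered from $m$ features. The next theorem shows that general sources behave differently.

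**Theorem 3.** *Let $m\ge1$ and $K\ge2$. There is a source $(C,\mathbf x)$, with $C$ uniform on $K$ classes and $\mathbf x\in\mathbb R^{m+1}$ square-integrable, for which $m$ noiseless Gaussian features $\mathbf y=\mathbf\Phi\mathbf x$ have the following properties.*

1. *The label $C$ is determined.*
2. *The posterior of $\mathbf x$ almost surely has no atoms. Hence $\mathbb P(\hat{\mathbf x}=\mathbf x)=0$ for every decoder.*
3. *Every class has a measurement density, and for $1\le s<2$,*
$$\mathbb E_{\mathbf\Phi}\int p(\mathbf y\,|\,\mathbf\Phi,C=i)^s\,d\mathbf y<\infty.\tag{5}$$

*For any source, property 1 fails if two classes of positive probability satisfy (5) with $s=2$.*

The construction repeatedly replaces each class by a random cloud of tiny needles. The weights of the needles are chosen so that the measurement density of each class fluctuates with variance proportional to its product with the densities of the other classes. The classes then separate in measurement space. The fluctuations die out as they separate, before any posterior can acquire an atom.

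This variance rule is borrowed from the mutually catalytic branching of Dawson and Perkins [11]. We realize it geometrically through the logarithmic divergence familiar from Córdoba's Kakeya estimate [12]. The threshold $s=2$ parallels Hencl's Sobolev homeomorphism with vanishing Jacobian [13].

**Corollary 1.** *For all $m_1,m_2\ge1$ there is a square-integrable source $(\mathbf x_1,\mathbf x_2)$ with the following behavior under (1). With probability 1, $\mathrm{MMSE}(\sigma^2)$ tends to zero with side information and has a positive limit without it. Yet every decoder of $\mathbf x_2$ from the noiseless $(Y_1,Y_2)$ succeeds with probability zero.*

*Proof.* Take $(C,\mathbf x_2)$ from Theorem 3 with $m=m_2$. Let $\mathbf x_1=(\mathbf z,C)$, where $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_{m_1})$ is independent of $(C,\mathbf x_2)$. Then $Y_2$ determines $C$, after which $Y_1$ determines $\mathbf z$. Given $Y_1$ alone, every class has positive posterior probability. Finally, $Y_1$ is independent of $(\mathbf x_2,Y_2)$ given $C$, so the posterior of $\mathbf x_2$ remains nonatomic. ∎

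Here $\mathcal D=\{1\}$, so the extra feature in Theorem 2 is also necessary.

## 5. EXAMPLES

We first apply (2) to the joint GMM of [3]. Conditioning on the mixture component does not change the events $\mathrm{Sing}$, because a finite union of null sets is null. Within a component, let $r_1$, $r_2$ and $r$ be the covariance ranks of $\mathbf x_1$, $\mathbf x_2$ and the pair. With probability 1, the covariance of $(\mathbf y_1,\mathbf y_2)$ has rank $\min\{r,\min(m_1,r_1)+\min(m_2,r_2)\}$ [4]. Hence $1\in\mathcal S(\mathbf m)$ exactly when

$$m_1>r_1\quad\text{or}\quad\big(m_1>r-r_2\ \text{ and }\ m_1+m_2>r\big).$$

This is the sufficient condition of [3, Theorem 1]. If only the second alternative holds, then $m_2>r-r_1$, so $2\in\mathcal S(\mathbf m)$ as well.

Independence of the matrices is essential. Let $\mathbf x_1\sim\mathcal N(\mathbf 0,\mathbf I_n)$ and $\mathbf x_2=\mathbf x_1+C\mathbf v$, where $\mathbf v\ne\mathbf 0$ is fixed and $C$ is an independent nonconstant label. One feature of each signal, taken with a *common* row, reveals $C$, in the manner of [2]. With independent matrices, $\mathcal S(\mathbf m+\mathbf 1)$ is empty whenever $m_1+m_2\le n-2$, and $C$ is then not determined.

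The requirement of probability 1 is also essential. Well-separated classes can remain separated under most low-dimensional projections [14], even when their signals cannot be reconstructed.

## 6. CONCLUSION

We have studied inference with vanishing error from independent Gaussian measurements of arbitrarily distributed signals. Up to one feature per signal, such inference depends only on which signals are oversampled and on their values, which can be recovered exactly. Without that feature, classification can be perfect while exact reconstruction almost surely fails, and unrecoverable side information can remove an error floor. These results concern the low-noise limit and give no rate of convergence.

## APPENDIX A. PRELIMINARIES

Relations between events are understood up to null sets. We use the differentiation theorem [15, Ch. 7]: for a finite measure $\nu$ on $\mathbb R^d$, the ratio $r^{-d}\nu(B(\mathbf u,r))$ has a finite limit Lebesgue-almost everywhere, and it tends to infinity almost everywhere for the singular part of $\nu$.

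Consequently, $\mathrm{Sing}(\mathbf u|Z)$ is the largest event of the form $\{(Z,\mathbf u)\in F\}$, where $F$ is Borel and every section $F_z$ is Lebesgue-null. We take it to be empty when $\mathbf u$ has no coordinates. Two rules follow:

$$E\cap\mathrm{Sing}(\mathbf u|Z)\subseteq\mathrm{Sing}(\mathbf u|Z')\quad\text{if $Z$ is a function of $Z'$ on $E$},\tag{6}$$

$$\mathrm{Sing}(\mathbf u,\mathbf v|Z)=\mathrm{Sing}(\mathbf v|Z)\cup\mathrm{Sing}(\mathbf u|Z,\mathbf v).\tag{7}$$

For (6), substitute the function into $F$. In (7), the right side has null $z$-sections by Fubini's theorem. Conversely, if $F_z$ is null, then $F_{z,\mathbf v}$ is null outside a null set of $\mathbf v$, which gives the other inclusion.

Part (a) of the next lemma is a local form of [9, Theorem 1.2]. Part (b) is the classical energy method [16, Ch. 9], and part (c) rests on [10, Theorem 3.2]. We include short proofs for Gaussian matrices.

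**Lemma 1.** *Let $\mathbf\Phi$ and $\mathbf\Phi^+$ be standard Gaussian matrices with $m$ and $m+1$ rows, independent of $(\mathbf x,Z,T)$ and an event $A$ jointly. Let $\mu_Z$ be the distribution of $\mathbf x$ given $Z$, and put*

$$U=\int\|\mathbf x-\mathbf x'\|^{-m}\mu_Z(d\mathbf x'),\qquad\mathrm{Thin}(\mathbf x|Z)=\{U=\infty\}.$$

*(a) On $\mathrm{Sing}(\mathbf\Phi\mathbf x|Z)$, the posterior of $\mathbf x$ given $(Z,\mathbf\Phi,\mathbf\Phi\mathbf x)$ is a point mass.*

*(b) $\mathrm{Sing}(\mathbf\Phi\mathbf x|Z)\subseteq\mathrm{Thin}(\mathbf x|Z)\subseteq\mathrm{Sing}(\mathbf\Phi^+\mathbf x|Z)$.*

*(c) If $A$ is disjoint from $\mathrm{Thin}(\mathbf x|Z)$, and $T$ is a function of $(Z,\mathbf\Phi,\mathbf\Phi\mathbf x)$ on $A$, then $T$ is a function of $Z$ on $A$.*

*Proof.* Condition on $Z$ and write $\mu=\mu_Z$. Let $\gamma$ be the law of $\mathbf\Phi$, and let $\lambda=\gamma\otimes\mathrm{Leb}$. For a finite measure $\nu$, let $\Lambda_\nu$ be the image of $\gamma\otimes\nu$ under $(\mathbf\Phi,\mathbf x)\mapsto(\mathbf\Phi,\mathbf\Phi\mathbf x)$. Put $p_{\nu,\sigma}(\mathbf\Phi,\mathbf y)=\int\mathcal N(\mathbf y;\mathbf\Phi\mathbf x,\sigma^2\mathbf I)\,\nu(d\mathbf x)$. Since $\mathbf\Phi(\mathbf x-\mathbf x')\sim\mathcal N(\mathbf 0,\|\mathbf x-\mathbf x'\|^2\mathbf I)$,

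$$\int p_{\nu,\sigma}\,p_{\nu',\sigma'}\,d\lambda=\iint\big[2\pi(\|\mathbf x-\mathbf x'\|^2+\sigma^2+\sigma'^2)\big]^{-m/2}d\nu\,d\nu'.\tag{8}$$

This also holds for $\sigma'=0$, with $d\Lambda_{\nu'}$ in place of $p_{\nu',\sigma'}d\lambda$. Let $F$ be the $\lambda$-null set that defines $\mathrm{Sing}(\mathbf\Phi\mathbf x|Z)$.

(a) Let $\nu,\nu'$ be the restrictions of $\mu$ to two disjoint closed balls. By (8) and Fatou's lemma, $\liminf_kp_{\nu,1/k}<\infty$ holds $\Lambda_{\nu'}$-almost everywhere. By the differentiation theorem, $p_{\nu,1/k}\to\infty$ holds $\Lambda_\nu$-almost everywhere on $F$. So $\Lambda_\nu$ and $\Lambda_{\nu'}$ are mutually singular on $F$. Their densities with respect to $\Lambda_\mu$ are the posterior probabilities of the two balls. Hence, on $F$, the posterior almost surely does not charge both. Applying this to all pairs of disjoint rational balls proves (a).

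(b) Suppose that $\nu\le\mu|_{\{U\le M\}}$ for some finite $M$. Then $\iint\|\mathbf x-\mathbf x'\|^{-m}d\nu\,d\nu\le M$. By (8) and dominated convergence, $p_{\nu,\sigma}$ is Cauchy in $L^2(\lambda)$ as $\sigma\to0$. Its limit $p_\nu$ is a density of $\Lambda_\nu$, so $\Lambda_\nu(F)=0$. This proves the first inclusion.

If $U=\infty$, then $\limsup_{r\to0}r^{-m-1}\mu(B(\mathbf x,r))=\infty$, since otherwise a sum over dyadic shells would bound $U$. The matrix $\mathbf\Phi^+$ maps $B(\mathbf x,r)$ into $B(\mathbf\Phi^+\mathbf x,\|\mathbf\Phi^+\|r)$, and the second inclusion follows.

(c) For a Borel set $B$ and finite $M$, put

$$\nu=\mathbb P(A,\,T\in B,\,U\le M,\,\mathbf x\in\cdot\,),\qquad\nu'=\mathbb P(A,\,T\notin B,\,U\le M,\,\mathbf x\in\cdot\,).$$

The function that recovers $T$ shows that $\Lambda_\nu\perp\Lambda_{\nu'}$. Passing to the limit in (8), as in (b), gives

$$0=\int p_\nu p_{\nu'}\,d\lambda=(2\pi)^{-m/2}\iint\|\mathbf x-\mathbf x'\|^{-m}d\nu\,d\nu'.$$

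So $\nu$ or $\nu'$ vanishes. As $B$ and $M$ are arbitrary, the distribution of $T$ given $Z$ and $A$ is a point mass. ∎

## APPENDIX B. PROOFS OF THEOREMS 1 AND 2

When Lemma 1 is applied to $\mathbf x_\ell$, we take $m=m_\ell$. The variable $Z$ consists of source variables, and of measurements of other signals together with their matrices. The remaining matrices are independent of everything involved, so they can be added to or removed from the conditioning.

*Proof of Theorem 1.* Fix $S$, let $R$ be its complement, and let $E=\{\mathcal S(\mathbf m)=S\}$. Expanding by (7) and applying (6),

$$\mathrm{Sing}(\mathbf y_R|\mathbf y_S)\subseteq\bigcup_{j\in R}\mathrm{Sing}(\mathbf y_j|\mathbf y_{-j}),$$

so this event is disjoint from $E$. For $\ell\in S$, two applications of (7) give

$$E\subseteq\mathrm{Sing}(\mathbf y_\ell,\mathbf y_R|\mathbf y_{S\setminus\ell})=\mathrm{Sing}(\mathbf y_\ell|\mathbf y_{S\setminus\ell})\cup\mathrm{Sing}(\mathbf y_R|\mathbf y_S).$$

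Therefore $E\subseteq\mathrm{Sing}(\mathbf y_\ell|\mathbf y_{S\setminus\ell})$. By Lemma 1(a), $\mathbf x_S$ is a function of $Y_S$ on $E$, which proves the first part. By (6), we also obtain

$$E\cap\mathrm{Sing}(\mathbf y_R|\mathbf x_S)=\emptyset.\tag{9}$$

For the converse, draw matrices $\mathbf\Phi_\ell^+$ with $m_\ell+1$ rows, *independently* of the $\mathbf\Phi_\ell$. This is permitted because (4) involves only the larger matrices. Put $\mathbf y_\ell^+=\mathbf\Phi_\ell^+\mathbf x_\ell$ and $E^+=\{\mathcal S(\mathbf m+\mathbf 1)=S\}$.

If $\mathbf u$ consists of measurements of signals other than $\mathbf x_j$, then (7) and Lemma 1(b) give

$$\mathrm{Sing}(\mathbf u,\mathbf y_j|\mathbf x_S)=\mathrm{Sing}(\mathbf u|\mathbf x_S)\cup\mathrm{Sing}(\mathbf y_j|\mathbf x_S,\mathbf u)\subseteq\mathrm{Sing}(\mathbf u,\mathbf y_j^+|\mathbf x_S).\tag{10}$$

Let $J\subset R$ and $\ell\in R\setminus J$. Using Lemma 1(b) with (7), then (10) once for each $j\in J$, and then (7) again,

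$$\mathrm{Thin}(\mathbf x_\ell|\mathbf x_S,Y_J)\subseteq\mathrm{Sing}(\mathbf y_\ell^+,\mathbf y_J|\mathbf x_S)\subseteq\mathrm{Sing}(\mathbf y_\ell^+,\mathbf y_J^+|\mathbf x_S)\subseteq\mathrm{Sing}(\mathbf y_R^+|\mathbf x_S).$$

By (9) at $\mathbf m+\mathbf 1$, the event on the left is disjoint from $E^+$. These two events are conditionally independent given the source, because they involve different matrices. Hence the event on the left is also disjoint from

$$A=\{\mathbb P(E^+\,|\,T,\mathbf x_1,\dots,\mathbf x_L)>0\}.$$

The event $A$ contains $E^+$ and depends only on the source.

By hypothesis, $T$ is a function of $(\mathbf x_S,\mathbf\Phi_S,Y_R)$. Since $\mathbf\Phi_S$ is independent of $(T,\mathbf x_S,Y_R)$, Fubini's theorem lets us fix it at a typical value. Thus $T$ is a function of $(\mathbf x_S,Y_R)$. If $T$ is a function of $(\mathbf x_S,Y_J,Y_\ell)$ on $A$, then Lemma 1(c) shows that it is a function of $(\mathbf x_S,Y_J)$ on $A$. Removing the elements of $R$ one at a time gives $T=g(S,\mathbf x_S)$ on $A$, and hence on $E^+$. This is (4). ∎

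*Proof of Theorem 2.* Let $\mathrm{At}(S)$ be the event that $\mathbf x_1$ is an atom of its distribution given $Y_S$. It is the largest event $\{(Y_S,\mathbf x_1)\in F\}$ with $F$ Borel and every $Y_S$-section countable. It therefore increases with $S$, and it is almost sure for $S=\{1,\dots,L\}$. We claim that, for $\ell\in S$,

$$\mathrm{At}(S)\setminus\mathrm{At}(S\setminus\ell)\subseteq\mathrm{Sing}(\mathbf y_\ell\,|\,\mathbf x_1,\mathbf y_{S\setminus\ell}).\tag{11}$$

Write $\mathrm{At}(S)=\{(W,\mathbf y_\ell,\mathbf x_1)\in F\}$ with $W=(Y_{S\setminus\ell},\mathbf\Phi_\ell)$. Let $\nu_w$ be the nonatomic part of the distribution of $\mathbf x_1$ given $W=w$. The sections $F_{w,\mathbf y}$ are countable, so

$$\int\mathrm{Leb}(F_{w,\mathbf x})\,\nu_w(d\mathbf x)=\int\nu_w(F_{w,\mathbf y})\,d\mathbf y=0.$$

Outside $\mathrm{At}(S\setminus\ell)$, the section $F_{W,\mathbf x_1}$ is thus almost surely null. This proves (11).

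For each outcome, choose a minimal $S$ for which $\mathrm{At}(S)$ occurs. For $\ell\in S$, (11) and Lemma 1(a) show that the posterior of $\mathbf x_\ell$ given $(\mathbf x_1,Y_S)$ is a point mass. The full observation determines $(\mathbf x_1,Y_S)$, so $\ell\in\mathcal D$. Hence $\{\mathcal D=D\}\subseteq\mathrm{At}(D)$.

On this event, $Y_D$ specifies a countable list that contains $\mathbf x_1$. The map $\mathbf x\mapsto\boldsymbol\xi^{\mathsf T}\mathbf x$ is almost surely injective on that list. ∎

## APPENDIX C. PROOF OF THEOREM 3

We first work in the plane. Let $\mathcal C$ be the set of nonnegative continuous functions with compact support in the open unit disc. Put $\mathbf e_\theta=(\cos\theta,\sin\theta)$, and let $\mathcal Rf(\theta,v)$ be the integral of $f$ along the line $\{\mathbf u:\mathbf e_\theta\cdot\mathbf u=v\}$. Functions of lines are integrated over $[0,\pi)\times[-1,1]$ with respect to $d\theta\,dv/\pi$, a measure of total mass 2. A *partition* is a finite family of nonnegative continuous functions that sum to 1 on the closed disc.

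**Lemma 2.** *There are constants $\rho_q\in(0,1)$, $\frac12\le q<1$, with the following property. Let $f,f^*\in\mathcal C$, $b=\mathcal Rf$, $t=\mathcal Rf^*$ and $0<\eta\leq1$, and fix finitely many partitions. Then there is a random $f'\in\mathcal C$ with $\mathbb E|\int f'-\int f|\le\eta$ such that, on every line, for each given partition $\mathcal P$ and each $q$,*

$$\mathbb E\sum_{\phi\in\mathcal P}|\mathcal R(\phi f')-\mathcal R(\phi f)|^2\le tb+\eta,\tag{12}$$

$$\mathbb E(\mathcal Rf')^q\le\begin{cases}b^q+\eta&\text{always},\\ \rho_q\,b^q+\eta&\text{if }t\ge b.\end{cases}\tag{13}$$

*Proof.* We choose parameters $\varepsilon,\tau\in(0,1)$, an integer $N$ and $\delta>0$, in this order.

*Step 1: needles.* Let $g\in\mathcal C$ be a radial probability density with one-dimensional marginal $\chi$. Let $g_\alpha$ be the probability density obtained by contracting it by the factor $\tau$ in the direction $\mathbf e_\alpha$. Then

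$$\mathcal Rg_\alpha(\theta,v)=\frac1w\,\chi\Big(\frac vw\Big),\qquad w=w(\theta-\alpha)=\sqrt{\sin^2(\theta-\alpha)+\tau^2\cos^2(\theta-\alpha)}.$$

Define

$$A_\tau=\frac{\|\chi\|_2^2}{\pi}\int_0^\pi\frac{d\alpha}{w(\alpha)},\qquad h(\mathbf u,\alpha)=\frac{t(\alpha,\mathbf e_\alpha\cdot\mathbf u)+\varepsilon}{NA_\tau},$$

$$c_j(\theta,\mathbf u)=\frac{\|\chi\|_j^j}{\pi}\int_0^\pi\Big(\frac{h(\mathbf u,\alpha)}{w(\theta-\alpha)}\Big)^{j-1}d\alpha.$$

The quantity $Nc_2$ does not depend on $N$. It is the average of $t(\alpha,\mathbf e_\alpha\cdot\mathbf u)+\varepsilon$, which is uniformly continuous and $\pi$-periodic in $\alpha$, with weight proportional to $1/w(\theta-\alpha)$. We have $1/w(\alpha)\le1/|\sin\alpha|$, while $A_\tau\to\infty$ as $\tau\to0$. So this weight concentrates at $\alpha=\theta$ modulo $\pi$. Also, $c_3=O(N^{-2})$ for fixed $\tau$. We can therefore choose $\tau$ and then $N$ so that, for all $\theta$ and all $\mathbf u$ in the disc,

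$$c_1=1,\qquad|Nc_2(\theta,\mathbf u)-t(\theta,\mathbf e_\theta\cdot\mathbf u)|\le2\varepsilon,\qquad Nc_3\le\varepsilon.\tag{14}$$

*Step 2: one resampling.* Set $f_0=f$. Given $f_k$, take a Poisson process of points $(\mathbf u,\alpha)$, $\alpha\in[0,\pi)$, with the finite intensity $f_k(\mathbf u)\,d\mathbf u\,d\alpha/(\pi\delta h(\mathbf u,\alpha))$. Place at each point a needle of scale $\delta$ and mass $\delta h$:

$$f_{k+1}=\sum_{(\mathbf u,\alpha)}\delta h(\mathbf u,\alpha)\,\delta^{-2}g_\alpha\big((\,\cdot-\mathbf u)/\delta\big).$$

For small $\delta$, this function belongs to $\mathcal C$. Its integral has conditional mean $\int f_k$ and conditional variance at most $\delta\|h\|_\infty\int f_k$.

Let $\phi$ be 1 or a member of a given partition, and write $b_k^\phi=\mathcal R(\phi f_k)$ and $b_k=\mathcal Rf_k$. As $\delta\to0$, a point contributes

$$h(\mathbf u,\alpha)\,(\phi(\mathbf u)+o(1))\,\mathcal Rg_\alpha\big(\theta,(v-\mathbf e_\theta\cdot\mathbf u)/\delta\big)$$

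to $b^\phi_{k+1}(\theta,v)$. The $j$th cumulant of a Poisson sum is the integral of the $j$th power of the summand against the intensity. By uniform continuity, for $j\le3$ the $j$th conditional cumulant of $b^\phi_{k+1}(\theta,v)$ therefore converges, uniformly over lines, to

$$\mathcal R\big(f_k\,\phi^j\,c_j(\theta,\cdot)\big)(\theta,v).$$

Choose $\delta$, depending on $f_k$, so that the first three conditional moments are within $\varepsilon/N$ of their limits. Require also that the expected absolute change of mass be at most $\varepsilon/N$. Along the line $(\theta,v)$, the value $t(\theta,\mathbf e_\theta\cdot\mathbf u)$ is the constant $t=t(\theta,v)$. Writing $\pm a$ for a term of absolute value at most $a$, we obtain from (14)

$$\begin{aligned}
\mathbb E[b_{k+1}^\phi|f_k]&=b_k^\phi\pm\varepsilon/N,\\
\mathbb E[(b_{k+1}^\phi)^2|f_k]&=(b_k^\phi)^2+\big[(t\pm2\varepsilon)\,\mathcal R(\phi^2f_k)\pm\varepsilon\big]/N,\\
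\mathbb E[b_{k+1}^3|f_k]&\le b_k^3+\big[3(t+2\varepsilon)b_k^2+\varepsilon b_k+\varepsilon\big]/N.
\end{aligned}$$

*Step 3: $N$ resamplings.* Let $f'=f_N$. Sum the three relations in turn, using $\phi^2\le\phi$. For $k\le N$, this gives

$$\begin{aligned}
\mathbb Eb_k^\phi&=b_0^\phi\pm\varepsilon,&\mathbb E(b_N^\phi)^2&\le(b_0^\phi)^2+tb_0^\phi+O(\varepsilon),\\
\mathbb Eb_k^2&=b^2+\tfrac kN\,tb+O(\varepsilon),\qquad&\mathbb Eb_N^3&\le3b(b+t)^2+O(\varepsilon).
\end{aligned}$$

The implied constants depend only on $\|b\|_\infty$ and $\|t\|_\infty$. The first line yields $\mathbb E|b_N^\phi-b_0^\phi|^2\le tb_0^\phi+O(\varepsilon)$. Summing over $\phi\in\mathcal P$ proves (12) for small $\varepsilon$.

Jensen's inequality gives $\mathbb Eb_N^q\le(\mathbb Eb_N)^q\le b^q+\sqrt\varepsilon$. For small $\varepsilon$, this proves the first case of (13), and also the second case wherever $b\le\eta^2/4$.

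On the lines with $t\ge b>\eta^2/4$, put $X=b_N/\mathbb Eb_N$. For small $\varepsilon$, uniformly on these lines, $\mathbb EX^2\ge15/8$ and $\mathbb EX^3\le4(\mathbb EX^2)^2$. The Paley–Zygmund inequality under the probability measure $X\,d\mathbb P$ gives

$$\mathbb E[X;X\ge\tfrac54]\ge\mathbb E[X;X\ge\tfrac23\mathbb EX^2]\ge\frac{(\mathbb EX^2)^2}{9\,\mathbb EX^3}\ge\frac1{36}.$$

Let $\kappa_q=\inf_{x\ge5/4}(1+q(x-1)-x^q)/x$. It is positive, because the ratio is positive by strict concavity and tends to $q$ at infinity. Since $X^q\le1+q(X-1)-\kappa_qX\mathbf 1\{X\ge5/4\}$, we get $\mathbb EX^q\le\rho_q:=1-\kappa_q/36$. This completes (13). ∎

**Separating the classes.** Start from any $f_{1,0},\dots,f_{K,0}\in\mathcal C$ of integral 1, and write $a_{i,k}=\mathcal Rf_{i,k}$. At round $k\geq0$, let $\mathcal P_k$ be the partition into products of hat functions on a square grid. Choose the grid so fine that

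$$\mathcal R(\phi f_{i,k})\le2^{-k}\quad\text{for all }i\text{ and all }\phi\in\mathcal P_k.\tag{15}$$

At each point at most four members of $\mathcal P_k$ are nonzero, so one of them is at least $1/4$.

Obtain $f_{i,k+1}$ from $f_{i,k}$ by Lemma 2, independently for each $i$ given the past. Use the partitions $\{1\},\mathcal P_0,\dots,\mathcal P_k$ and

$$t=\sum_{j\ne i}a_{j,k},\qquad\eta=\frac{2^{-k}}{4K(1+\max_j\|a_{j,k}\|_\infty)}.$$

The grid and the parameters $\varepsilon,\tau,N,\delta$ can be taken from countable sets, so these choices can be made measurably.

Fix $q\in[\frac12,1)$ and $i\ne j$. On each line, the smaller of $a_{i,k}$ and $a_{j,k}$ satisfies the condition $t\ge b$ in (13). By conditional independence,

$$\mathbb E[(a_{i,k+1}a_{j,k+1})^q\,|\,\text{past}]\le\rho_q(a_{i,k}a_{j,k})^q+2^{-k}.$$

Hence $V_k(q)=\sum_{i\ne j}\mathbb E\int(a_{i,k}a_{j,k})^q$ decays geometrically in $k$. For $\mathcal P=\{1\}$, or $\mathcal P=\mathcal P_l$ with $l\le k$, (12) and Jensen's inequality give

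$$\mathbb E\int\max_{\phi\in\mathcal P}|\mathcal R(\phi f_{i,k+1})-\mathcal R(\phi f_{i,k})|^{2q}\le V_k(q)+2\cdot2^{-kq}.\tag{16}$$

The right side also decays geometrically. The following statements therefore hold almost surely.

- Each $a_{i,k}$ converges to a limit $a_i$, almost everywhere and in $L^s$ for all $1\le s<2$. This follows from (16) with $\mathcal P=\{1\}$ and $s=2q$.
- For $i\ne j$ we have $a_ia_j=0$ almost everywhere, by Fatou's lemma and $V_k(\frac12)\to0$.
- For $\phi\in\mathcal P_l$, the functions $\mathcal R(\phi f_{i,k})$ converge in $L^1$ to a limit $a_i^\phi$, and
$$\inf_l\int\max_{\phi\in\mathcal P_l}a_i^\phi=0.\tag{17}$$
Indeed, by (15) and (16), the expectation of this integral is at most $2^{1-l}+\sum_{k\ge l}(V_k(\frac12)+2^{1-k/2})$, which tends to zero.

The expected total absolute change in the mass of each class is at most $\sum_k2^{-k}/(4K)=1/(2K)$. So, with probability at least $1/2$, all the $a_i$ are nonzero. Fix a realization with all these properties.

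Along a subsequence, each $f_{i,k}\,d\mathbf u$ converges weakly to a nonzero measure $\mu_i$ on the closed disc. Testing against continuous functions shows that $a_i$ and $a_i^\phi$ are the densities of $(\theta,\mathbf e_\theta\cdot\mathbf u)$ under $\mu_i\otimes d\theta/\pi$ and $\phi\mu_i\otimes d\theta/\pi$. Normalize each $\mu_i$ to mass 1, which preserves the three properties.

Let $C$ be uniform, let $\mathbf u\sim\mu_C$, and observe the line through $\mathbf u$ with an independent uniform direction. The $a_i$ have pairwise zero products, so the line determines $C$. Within class $i$, the posterior mean of $\phi(\mathbf u)$ is $a_i^\phi/a_i$. The largest posterior atom is therefore at most $4\max_{\phi\in\mathcal P_l}a_i^\phi/a_i$ for every $l$. Integrating against $a_i$ and using (17) shows that the posterior almost surely has no atoms.

**Passing to $m$ features.** Let $\mathbf x=(\mathbf u,\mathbf z)$, where $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_{m-1})$ is independent of $(C,\mathbf u)$, and write $\mathbf\Phi=[\mathbf\Phi_u\ \mathbf\Phi_z]$. Let $\boldsymbol\psi$ be a unit vector orthogonal to the columns of $\mathbf\Phi_z$, chosen as a function of $\mathbf\Phi_z$, and let $\Delta=\det(\mathbf\Phi_z^{\mathsf T}\mathbf\Phi_z)^{1/2}$. For $m=1$, take $\boldsymbol\psi=\Delta=1$.

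Then $\boldsymbol\psi^{\mathsf T}\mathbf y=\boldsymbol\zeta\cdot\mathbf u$, where $\boldsymbol\zeta=\mathbf\Phi_u^{\mathsf T}\boldsymbol\psi\sim\mathcal N(\mathbf 0,\mathbf I_2)$ is independent of $\mathbf\Phi_z$. This is the planar observation above, so property 1 holds.

Given $(\mathbf\Phi,\mathbf u)$, the component of $\mathbf y$ orthogonal to $\boldsymbol\psi$ has a Gaussian density bounded by $1/\Delta$. By Bayes' formula, the posterior of $\mathbf u$ is absolutely continuous with respect to the planar posterior. This proves property 2. With $\theta$ the direction of $\boldsymbol\zeta$, the same bound gives

$$\int p(\mathbf y\,|\,\mathbf\Phi,C=i)^s\,d\mathbf y\le(\Delta\|\boldsymbol\zeta\|)^{1-s}\int a_i(\theta,v)^s\,dv.$$

The variable $\Delta\|\boldsymbol\zeta\|$ is independent of $\theta$. It is a product of independent chi variables, each with at least two degrees of freedom, so its moment of order $1-s$ is finite. This proves property 3.

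Finally, suppose that two class distributions $\nu,\nu'$ of any source satisfy (5) with $s=2$. Then $p_{\nu,\sigma}$ and $p_{\nu',\sigma}$ converge in $L^2(\lambda)$ to the two measurement densities. By (8), these densities have a positive inner product, so $C$ is not determined. ∎
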